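\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\SU}{SU}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\tP}{\widetilde P}
\newcommand{\RBY}{R^{\mathrm{wBY}}}

\title{Dimension-Free and Margin-Free Certification for Learned Weighted FDR Control}
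\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Benjamini--Hochberg (BH) controls the false discovery rate (FDR) for $m$ one-sided Gaussian tests with nonnegative correlations. Oh (2026) certifies this sign condition from reference observations. With error probability $\beta$ and correlations at least $\gamma$, such a certificate needs order $\gamma^{-2}\log(m/\beta)$ observations, and no sample size suffices at independence. We show that FDR control is subject to neither limitation. Our randomized procedure examines only a sample of pairs of discoveries. It controls FDR at the nominal level for every correlation matrix, and it makes every weighted BH discovery with probability at least $1-\beta$ when the correlations are at least $\gamma$. A reference sample of order $\gamma^{-2}\log\{1/(\beta\gamma)\}$ suffices for all $m$ and all weights. For small $\gamma$ and $\beta\lesssim\gamma^4$, this order is minimax among all procedures that control FDR. For fixed $\beta$, order $\log^2m\,\log\log m$ observations suffice with no margin. For fixed small $\beta$, the minimax sample size lies between $\Lambda$ and $\Lambda^2\log(2+\Lambda)$ up to constants, where $\Lambda=\min\{1/\gamma,\log m\}$.
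\end{abstract}

\section{Introduction}

Hypothesis weights let a multiple testing procedure spend its error budget where signals are expected \citep{genovese2006,ignatiadis2021}. For one-sided Gaussian tests, the Benjamini--Hochberg (BH) procedure and its weighted version control the false discovery rate (FDR) if the correlations are nonnegative \citep{bh1995,by2001,blanchard2008}. The Benjamini--Yekutieli (BY) correction needs no such condition, but it divides the level by roughly the logarithm of the number $m$ of hypotheses.

Some protection is necessary, because Gaussian dependence can push the FDR of BH above its level $q$ \citep{dobriban2026,lei2026}. Bounds that do not grow with $m$ were obtained under restrictions on the dependence by \citet{su2018} and \citet{shang2026}. \citet{wei2026} proves a bound of order $q\log(1/q)$ for every Gaussian correlation matrix. These bounds exceed $q$. Exact control can be restored by calibrating thresholds with a known covariance \citep{fithian2022}, and \citet{ghosh2026} use an estimated covariance to shift the thresholds of two-sided tests.

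The closest work is that of \citet{oh2026}, who tests the correlation signs on $N$ independent reference vectors. The procedure applies weighted BH if every sign is confirmed and a BY fallback otherwise. By Theorem~4.12 and Corollary~4.15 there, it controls FDR for every correlation matrix, and it selects weighted BH with probability at least $1-\beta$ if all correlations are at least $\gamma$ and
\begin{equation}\label{eq:old-rate}
N\gtrsim\gamma^{-2}\log(m/\beta).
\end{equation}
Oh also proves that \eqref{eq:old-rate} is necessary for certifying all the signs, and that a sound sign certificate accepts with probability at most $\beta$ at independence (Theorem~4.18 and Corollary~4.19). That paper points out that these are not lower bounds for FDR control.

We study the reference sample needed for the testing guarantee itself. We require FDR at most $q$ for every correlation matrix and, when the correlations are at least $\gamma$, a rejection set that contains that of weighted BH with probability at least $1-\beta$. Theorem~\ref{thm:main} shows that
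\begin{equation}\label{eq:new-rate}
N\gtrsim g^{-2}\log\frac1{\beta g},
\qquad
g=\max\{\gamma,\lambda\},\qquad
\lambda\asymp\frac{\beta^2q^2}{\log(1/\beta)\log(m/\beta)},
\end{equation}
suffices. Since $g\ge\gamma$, the requirement is bounded in $m$. Since $g\ge\lambda$, it is finite at $\gamma=0$. Corollary~\ref{cor:fallback} gives a version that also always contains Oh's weighted BY fallback. Its sample size is never of larger order than \eqref{eq:old-rate}, and it too is bounded in $m$ and finite at $\gamma=0$.

We also prove two lower bounds for arbitrary procedures that control FDR. The first matches \eqref{eq:new-rate} for every $m\ge2$ when $\gamma$ is small and $\beta\lesssim\gamma^4$. The second shows that, for fixed small $\beta$, order $\min\{1/\gamma,\log m\}$ observations are necessary. Thus the minimax sample size diverges exactly when the dimension diverges and the margin vanishes together. In that regime our bounds are not of the same order.

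The proof rests on an FDR inequality that tolerates a fraction of wrongly signed pairs among the discoveries, with the fraction independent of $m$. Several ingredients have precedents. We use self-consistency as in \citet{blanchard2008} and condition on Gaussian regression residuals as in \citet{fithian2022}. Discarding the problematic partners of a hypothesis resembles the masking of \citet{nguyen2025}. \citet[Theorem~3.4]{wei2026} combines such masking with an average over levels to bound the two-sided Simes probability, with an error that depends on $\log m$ or on a Gaussian width. Lemma~\ref{lem:large} removes dependence of this kind in our setting. Sampling pairs is standard in property testing \citep{ggr1998}, and \citet{xu2023} use auxiliary randomization to gain power under dependence.

\section{Setup}

Throughout, $m\ge2$ and $0<\beta<q\le1/2$. We condition on the data used to select the hypotheses and learn the weights. The weights $W_i\ge0$, with $\sum_iW_i=m$, are then fixed, and we write $v=W/m$. All FDR bounds remain true after averaging over the learning data. If $I_0$ indexes the true nulls, a rejection set $S$ has $\FDP(S)=|S\cap I_0|/(|S|\vee1)$ and $\FDR(S)=\E\FDP(S)$.

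\subsection{Gaussian model}

The model is that of \citet{oh2026}, with no correlation sign known in advance. It is in force throughout.

\begin{assumption}[Gaussian testing and reference scores]
The vectors $Z\sim N_m(\mu,\Gamma)$ and $Y^{(1)},\ldots,Y^{(N)}\sim N_m(0,\Gamma)$ are independent, where $N\ge1$. The mean $\mu$ and the possibly singular correlation matrix $\Gamma$ are unknown. The hypotheses are $H_i\colon\mu_i\le0$, with $p$-values $P_i=\Pb(Z_i)$, where $\Pb=1-\Phi$.
\end{assumption}

Write $s(\Gamma)=\min_{i<j}\Gamma_{ij}$. The normal hazard $h=\phi/\Pb$ is increasing, $h(0)>1/2$, and
\begin{equation}\label{eq:normal}
\Pb(x)\le\tfrac12e^{-x^2/2}\ \ (x\ge0),\qquad
h(x)\le2x\ \ (x\ge1),\qquad
\int_{-\infty}^xh=-\log\Pb(x)\le x^2\ \ (x\ge2).
\end{equation}
The last bound follows from the second and $\Pb(2)>e^{-4}$.

\subsection{Validity and completeness}

For $a\in[0,\infty)^m$ and $p\in(0,1)^m$, a set $S$ is \emph{self-consistent} for $(a,p)$ if $p_i\le a_i|S|$ for every $i\in S$. A union of self-consistent sets is self-consistent, so there is a largest one, denoted by $\SU(a;p)$. This is the usual step-up rejection set, and it increases with $a$. Weighted BH and Oh's weighted fallback are
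\[
R^w=\SU(qv;P),\qquad \RBY=\SU(q^\circ v/c_m;P),\qquad
q^\circ=\frac{q-\beta}{1-\beta},\quad c_m=\sum_{k=1}^m\frac1k.
\]

A procedure $R$ is a measurable function of the scores and of independent auxiliary randomness. It is \emph{valid} if $\FDR(R)\le q$ for all $(\mu,\Gamma)$. For $\gamma\in[0,1]$, it is \emph{$(\gamma,\beta)$-complete} if
\[
\Pr(R\supseteq R^w)\ge1-\beta\qquad\text{for all $\mu$ and all $\Gamma$ with }s(\Gamma)\ge\gamma.
\]
Let $N^\dagger(m,\gamma,\beta)$ be the least $N\ge1$ such that every weight vector admits a valid and $(\gamma,\beta)$-complete procedure. Oh's theorem bounds $N^\dagger$ by the rate in \eqref{eq:old-rate}.

\section{Certified weighted testing from sampled pairs}

Fix $0<\eps\le\beta q/20$, so that $\eps\le1/80$, and a resolution $\tau\in(0,1]$. Define
\begin{equation}\label{eq:parameters}
T=\frac1\tau\sqrt{8\log\frac5{\eps\tau^2}},\qquad
L=\lceil T^2/\eps\rceil,\qquad
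M=\lceil L/\eps^2\rceil,\qquad
r=(1+\eps)^{1/L}.
\end{equation}
Given $\eps$ and $\tau$, these four quantities do not depend on $m$. Also set
\begin{equation}\label{eq:lambda}
\lambda=\frac{\eps^2}{256\log(1/\eps)\log(m/\eps)}.
\end{equation}

\subsection{Candidate and fallback branches}

Draw independent standard normal variables $G_0,\ldots,G_N$, and add a small common factor to each score vector:
\[
\widetilde Z=\sqrt{1-\lambda}\,Z+\sqrt\lambda\,G_0\one_m,\qquad
\widetilde Y^{(\ell)}=\sqrt{1-\lambda}\,Y^{(\ell)}+\sqrt\lambda\,G_\ell\one_m.
\]
The new scores follow the Gaussian model with the same true nulls and with correlation matrix $\tG=(1-\lambda)\Gamma+\lambda\one_m\one_m^\top$. Put $\tP_i=\Pb(\widetilde Z_i)$ and
\[
a_i=(1+\eps)qv_i+\eps/m,\qquad S_u=\SU(r^ua;\tP),\quad u=0,\ldots,L.
\]
Since $q\le1/2$ and $\eps\le1/80$,
\begin{equation}\label{eq:budget}
\sum_ia_i\le q+\tfrac32\eps,\qquad (1+\eps)^2\sum_ia_i\le q+3\eps<1.
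\end{equation}
The \emph{candidate} is $S=S_U$, where $U$ is uniform on $\{1,\ldots,L\}$ and independent of the scores.

The fallback $R^0$ is any rule with $\FDR(R^0)\le\eps$ for all $(\mu,\Gamma)$, for example weighted BY at level $\eps$. Corollary~\ref{cor:fallback} replaces it by $\RBY$.

\subsection{Sampled sign certificate}

Let $\hG=N^{-1}\sum_\ell\widetilde Y^{(\ell)}\widetilde Y^{(\ell)\top}$. An ordered pair $(i,j)$, where $i=j$ is allowed, \emph{passes} if
\begin{equation}\label{eq:pass}
\min\{\hG_{ij},(\hG v)_i\}\ge2\tau.
\end{equation}
The second entry estimates the covariance of score $i$ with the weighted average score. Like Oh's certificate, Algorithm~\ref{alg:main} uses an intersection--union test \citep{berger1996}. Here the tested pairs are selected by the testing scores.

\begin{algorithm}[ht]
\caption{Weighted testing with a sampled certificate}\label{alg:main}
\begin{algorithmic}[1]
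\State Compute $R^w$, the candidate $S$, and the fallback $R^0$.
\State If $S\ne\varnothing$, sample $M$ pairs independently and uniformly from $S\times S$. Otherwise sample none.
\State Independently draw $C_0\sim\mathrm{Bernoulli}(1-\beta/2)$.
\State Set $C=1$ if $C_0=1$ and every sampled pair passes \eqref{eq:pass}. Otherwise set $C=0$.
\State \Return $R=S\cup R^w$ if $C=1$, and $R=R^0$ if $C=0$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Roles of the randomizations]
The common factor creates a margin when there is none. The random level limits the influence of a few wrongly signed pairs on the rejection count. Both have an FDR cost of order $\eps$, which is recovered through $C_0$. The event $C=1$ does not assert that all correlations are nonnegative, so the lower bounds for sign certificates do not apply to it.
\end{remark}

\section{Theory}

\subsection{FDR control under sampled certification}

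We first show that the candidate rarely loses a discovery of weighted BH.

\begin{lemma}[Containment]\label{lem:contain}
For all $(\mu,\Gamma)$, $\Pr(R^w\not\subseteq S_0)\le\eps/2$.
\end{lemma}

\begin{proof}
Let $x=\sqrt{2\log(1/\eps)}$ and $t=\sqrt{2\log(m/\eps)}$, so that $\sqrt\lambda=\eps/(8tx)$. The event $G_0\ge-x$ has probability at least $1-\eps/2$. Suppose it occurs. If $Z_i\le t$, then $\widetilde Z_i\ge Z_i-\lambda t-\sqrt\lambda\,x$. Since $h\le2t$ on $(-\infty,t]$,
\[
\log\frac{\tP_i}{P_i}\le2t(\lambda t+\sqrt\lambda\,x)=\frac{\eps^2}{32x^2}+\frac\eps4\le\log(1+\eps).
\]
If $Z_i>t$, comparison with the case $Z_i=t$ gives $\tP_i\le(1+\eps)\Pb(t)\le\eps/m$. Hence every $i\in R^w$ satisfies $\tP_i\le(1+\eps)P_i+\eps/m\le a_i|R^w|$. Thus $R^w$ is self-consistent for $(a,\tP)$.
\end{proof}

Call $(i,j)$ \emph{defective} if $\min\{\tG_{ij},(\tG v)_i\}<\tau$. Let $D(S)$ be the fraction of defective pairs in $S\times S$, with $D(\varnothing)=0$. Put $\delta=1-1/r$. We say that $i$ is \emph{supported} in $S$ if $i\in S$ and $(i,j)$ is defective for at most $\delta|S|$ indices $j\in S$. Because $\delta<1$, a supported index satisfies $(\tG v)_i\ge\tau$.

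Write $\xi=\widetilde Z-\E\widetilde Z$. A true null has $\widetilde Z_i\le\xi_i$, so self-consistency gives
\begin{equation}\label{eq:basic}
i\in I_0\cap S_u\quad\Longrightarrow\quad
\Pb(\xi_i)\le r^ua_i|S_u|\le(1+\eps)a_i|S_u|.
\end{equation}
The next two lemmas treat supported nulls with $\xi_i>T$ and with $\xi_i\le T$. The first uses the fact that a very large null score forces the average score to be large. That is a single rare event, whatever the number of nulls.

\begin{lemma}[Large null scores]\label{lem:large}
For all $(\mu,\Gamma)$,
\[
\E\sum_{i\in I_0}\frac{\one\{i\text{ is supported in }S,\ \xi_i>T\}}{|S|\vee1}\le\eps.
\]
\end{lemma}

\begin{proof}
The variable $\bar\xi=v^\top\xi$ is centered normal with variance at most one. The displayed sum is at most one, so the event $\{\bar\xi>\tau T/2\}$ contributes at most $\frac12e^{-\tau^2T^2/8}$.

Suppose $(\tG v)_i\ge\tau$. Given $\xi_i=z>T$, the variable $\bar\xi$ is normal with mean $z(\tG v)_i\ge\tau z$ and variance at most one. Therefore
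\[
\Pr(\bar\xi\le\tau T/2\mid\xi_i=z)\le\Pb(\tau z/2)\le\tfrac12e^{-\tau^2z^2/8}.
\]
By \eqref{eq:basic}, \eqref{eq:budget} and \eqref{eq:normal}, the event $\{\bar\xi\le\tau T/2\}$ contributes at most
\[
\sum_i(1+\eps)a_i\int_T^\infty\frac{\phi(z)}{\Pb(z)}\,\frac{e^{-\tau^2z^2/8}}2\,dz
\le\int_T^\infty ze^{-\tau^2z^2/8}\,dz=\frac4{\tau^2}e^{-\tau^2T^2/8}.
\]
The total is at most $5\tau^{-2}e^{-\tau^2T^2/8}=\eps$.
\end{proof}

\begin{lemma}[Dependency control at a random level]\label{lem:line}
For all $(\mu,\Gamma)$ and every $i\in I_0$,
\[
\E\,\frac{\one\{i\text{ is supported in }S,\ \xi_i\le T\}}{|S|\vee1}\le(1+\eps)^2a_i.
\]
\end{lemma}

\begin{proof}
Condition on the residual $\xi-\xi_i\tG_{\cdot i}$, which is independent of $\xi_i$. The $p$-values and step-up sets become functions $\tP(z)$ and $S_u(z)$ of $z=\xi_i\sim N(0,1)$. If $\tG_{ij}\ge0$, then $\tP_j(z)$ is nonincreasing. For $1\le u\le L$, let
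\[
A_u=\{z\le T: i\text{ is supported in }S_u(z)\}.
\]

Take $z\in A_u$, $z'\ge z$, and $u<u'\le L$. Let $S'$ consist of those $j\in S_u(z)$ for which $(i,j)$ is not defective. Then $|S'|\ge|S_u(z)|/r$, and each $j\in S'$ satisfies
\[
\tP_j(z')\le\tP_j(z)\le r^ua_j|S_u(z)|\le r^{u'}a_j|S'|.
\]
Hence $S'\subseteq S_{u'}(z')$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:transfer}
\Pb(z)\le r^{u+1}a_i|S'|\le(1+\eps)a_i|S_{u'}(z')|.
\end{equation}

Set $z_0=T$ and $z_u=\inf(\{T\}\cup A_1\cup\cdots\cup A_u)\in[-\infty,T]$. Suppose $z'\in A_u$ and $z'>z_{u-1}$. Then $z_{u-1}<T$, so $A_1\cup\cdots\cup A_{u-1}$ contains a sequence of points below $z'$ that tends to $z_{u-1}$. By \eqref{eq:transfer},
\[
\frac1{|S_u(z')|}\le\frac{(1+\eps)a_i}{\Pb(z_{u-1})}.
\]
The rest of $A_u$ lies in $[z_u,z_{u-1}]$, where we use \eqref{eq:basic}. Integrating the two bounds yields
\[
\int_{A_u}\frac{\phi(z)}{|S_u(z)|}\,dz\le(1+\eps)a_i\left\{1+\int_{z_u}^{z_{u-1}}h(z)\,dz\right\}.
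\]
The intervals $(z_u,z_{u-1})$ are disjoint, and $T\ge2$. By \eqref{eq:normal}, their hazard integrals sum to at most $T^2\le\eps L$. Averaging over $u$ and the residual proves the claim.
\end{proof}

\begin{proposition}[FDR inequality with defective pairs]\label{prop:robust}
For all $(\mu,\Gamma)$,
\[
\E\bigl[\FDP(S)\{1-D(S)\}^M\bigr]\le q+5\eps.
\]
\end{proposition}

\begin{proof}
At most $D(S)|S|/\delta$ members of $S$ are unsupported. Thus
\[
\FDP(S)\le\sum_{i\in I_0}\frac{\one\{i\text{ is supported in }S\}}{|S|\vee1}+\frac{D(S)}\delta.
\]
By Lemmas~\ref{lem:large} and~\ref{lem:line} and \eqref{eq:budget}, the sum has expectation at most $q+4\eps$. Bernoulli's inequality gives $1-L\delta\le(1-\delta)^L=(1+\eps)^{-1}\le1-\eps/2$, so $\delta\ge\eps/(2L)$. For every $D\in[0,1]$,
\[
\frac{D(1-D)^M}\delta\le\frac1{eM\delta}\le\frac{2L}{eM\eps}\le\eps.\qedhere
\]
\end{proof}

\begin{lemma}[Cross-moment concentration]\label{lem:conc}
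For each index $i$, each fixed probability vector $b$, and either sign,
\[
\Pr\bigl\{\pm(\hG b-\tG b)_i\ge\tau\bigr\}\le e^{-N\tau^2/8}.
\]
\end{lemma}

\begin{proof}
A standard bivariate normal pair $(X,X')$ with correlation $\rho\in[-1,1]$ satisfies $\log\E e^{t(XX'-\rho)}\le t^2/(1-2|t|)$ for $|t|<1/2$ \citep[proof of Proposition~4.9]{oh2026}. By convexity of the exponential,
\[
\E\exp\Bigl\{t\sum_jb_j\bigl(\widetilde Y^{(\ell)}_i\widetilde Y^{(\ell)}_j-\tG_{ij}\bigr)\Bigr\}\le e^{2t^2},\qquad|t|\le\tfrac14.
\]
Apply Chernoff's bound to the sum over $\ell$ with $t=\pm\tau/4$.
\end{proof}

\begin{theorem}[Certified FDR control from sampled pairs]\label{thm:main}
Let $0<\eps\le\beta q/20$ and $0<\tau\le1$, and suppose
\begin{equation}\label{eq:N}
N\ge\frac{56}{\tau^2}\log\frac1{\eps\tau}.
\end{equation}
For every $m$, $W$, $\mu$ and $\Gamma$, the output of Algorithm~\ref{alg:main} satisfies $\FDR(R)\le q$. If in addition $\lambda+(1-\lambda)s(\Gamma)\ge3\tau$, then
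\[
\Pr(R\supseteq R^w\mid Z)\ge\Pr(C=1\mid Z)\ge1-\beta\quad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
From \eqref{eq:parameters}, $T^2\le40/(\eps\tau^4)$ and $M\le4T^2/\eps^3$. Hence $2M/\eps\le320\,\eps^{-5}\tau^{-4}\le(\eps\tau)^{-7}$, and \eqref{eq:N} gives
\[
\eta:=e^{-N\tau^2/8}\le\frac\eps{2M}.
\]
The collection formed by $Z$, $S$ and the sampled pairs is independent of $(\hG,C_0)$. We may therefore apply Lemma~\ref{lem:conc} conditionally on this collection.

If a defective pair is sampled, the first such pair passes with conditional probability at most $\eta$. Given $S$, no defective pair is sampled with probability $\{1-D(S)\}^M$. Proposition~\ref{prop:robust} now gives
\[
\E\{C\,\FDP(S)\}\le(1-\beta/2)(q+5\eps)+\eta.
\]
On $\{C=1,\ R^w\subseteq S_0\}$ we have $R=S$. By Lemma~\ref{lem:contain},
\[
\FDR(R)\le\E\{C\,\FDP(S)\}+\frac\eps2+\FDR(R^0)\le q-\frac{\beta q}2+7\eps\le q.
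\]

Under the additional condition, every entry of $\tG$ and of $\tG v$ is at least $3\tau$. The certificate examines at most $2M$ statistics, so $\Pr(C=0\mid Z)\le\beta/2+2M\eta\le\beta$.
\end{proof}

The margin need not be known, since one can take the smallest $\tau$ allowed by \eqref{eq:N}. The second conclusion is conditional on $Z$, so it also gives expected power at least $1-\beta$ times that of weighted BH.

For moderate weights, including equal weights, the dimension-free bound holds without enlarging the rejection set.

\begin{proposition}[Exact agreement with weighted BH]\label{prop:exact}
Suppose $q\max_iW_i\le1/2$ and \eqref{eq:N} holds. Run Algorithm~\ref{alg:main} with $\lambda=0$, $a=qv$ and $S=R^w$. The resulting procedure is valid, and $\Pr(R=R^w)\ge1-\beta$ whenever $s(\Gamma)\ge3\tau$.
\end{proposition}

\begin{proof}
Containment is now trivial, and only Lemma~\ref{lem:line} used the random level. We reprove that lemma, with the same conditioning. Let $A$ be the set of $z\le T$ for which $i$ is supported in $S(z)$. We may assume $A\ne\varnothing$. Every rejected $j$ has $P_j\le qW_j\le1/2$ and hence $Z_j\ge0$. In particular, $z_*=\inf A\ge0$.

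Put $\sigma=2\tau^{-1}\log r$. Take $z\in A$ and $z'\ge z+\sigma$, and define $S'$ as before. For $j\in S'$, the score $Z_j$ increases by at least $\tau\sigma$ between $z$ and $z'$. Since $h>1/2$ on $[0,\infty)$,
\[
P_j(z')\le P_j(z)/r\le a_j|S'|.
\]
Thus $S'\subseteq S(z')$ and $\Pb(z)\le ra_i|S(z')|$. Letting $z$ tend to $z_*$ shows that $A\cap(z_*+\sigma,\infty)$ contributes at most $ra_i$ to $\int_A\phi(z)|S(z)|^{-1}dz$. By \eqref{eq:basic} and $\log r\le\eps^2/T^2$, the rest of $A$ contributes at most
\[
a_i\sigma h(T)\le\frac{4\eps^2a_i}{\tau T}\le\eps a_i.
\]
Finally, $r+\eps\le(1+\eps)^2$.
\end{proof}

\subsection{Reference sample complexity}

Write $\Lambda=\min\{1/\gamma,\log m\}$, with $1/0=\infty$.

\begin{corollary}[Sufficient reference sample size]\label{cor:upper}
Let $\gamma\in[0,1]$, $\eps=\beta q/20$ and $g=\max\{\gamma,\lambda\}$. Then
\[
N^\dagger(m,\gamma,\beta)\le\left\lceil\frac{504}{g^2}\log\frac3{\eps g}\right\rceil.
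\]
In particular, $N^\dagger(m,\gamma,\beta)\le C_{q,\beta}\,\Lambda^2\log(2+\Lambda)$ for a constant depending only on $q$ and $\beta$.
\end{corollary}

\begin{proof}
If $s(\Gamma)\ge\gamma$, then $\lambda+(1-\lambda)s(\Gamma)\ge g$. Apply Theorem~\ref{thm:main} with $\tau=g/3$. For fixed $q$ and $\beta$, \eqref{eq:lambda} gives $1/\lambda=O(\log m)$, so $1/g=O(\Lambda)$.
\end{proof}

The next corollary retains Oh's fallback. It uses three known bounds for weighted BH at a level $\alpha\in(0,1)$ in the Gaussian model. The FDR of $\SU(\alpha v;P)$ is at most $\alpha c_m$ in general, and at most $\alpha$ if $s(\Gamma)\ge0$ \citep{by2001,blanchard2008}. By \citet[Proposition~3.6]{wei2026}, for all $W$, $\mu$ and $\Gamma$,
\begin{equation}\label{eq:wei}
\FDR\{\SU(\alpha v;P)\}\le u\{1+\log(1/u)\}\qquad\text{whenever }2e\alpha\le u<1.
\end{equation}
We use \eqref{eq:wei} nowhere else.

\begin{corollary}[Retaining the weighted BY fallback]\label{cor:fallback}
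Let $\gamma\in[0,1]$, $\eps=\beta^2/20$ and $g=\max\{\gamma,\lambda\}$. There is a universal constant $K$ such that, if
\begin{equation}\label{eq:N-fallback}
N\ge\frac K{g^2}\min\left\{\log\frac m\eps,\ \log\frac1g+\frac1\eps\log\frac1\eps\right\},
\end{equation}
then some valid and $(\gamma,\beta)$-complete procedure satisfies $R\supseteq\RBY$ for every realization.
\end{corollary}

\begin{proof}
Let $\tau=g/3$. We give two constructions. Each returns either $\RBY$ or a superset of $R^w$, and $R^w\supseteq\RBY$.

First suppose $N\ge8\tau^{-2}\log(m^2/\eps)$. Set $C=C_0\one\{\min_{i<j}\hG_{ij}\ge2\tau\}$. Return $S_0\cup R^w$ if $C=1$ and $\RBY$ otherwise. Lemma~\ref{lem:conc} and a union bound give completeness. For validity, note that $C$ is independent of both branches and that $q-q^\circ=\beta(1-q)/(1-\beta)\ge\beta/2$. Write $p=\Pr(C=1)\le1-\beta/2$. If $\tG$ has a negative entry, then $p\le\eps$ and $\FDR(R)\le q^\circ+\eps\le q$. Otherwise $\FDR(S_0)\le\sum_ia_i$, so \eqref{eq:budget} and Lemma~\ref{lem:contain} give
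\[
\FDR(R)\le p(q+2\eps)+(1-p)q^\circ\le q+2\eps-\beta^2/4\le q.
\]

Next suppose that $\log m\ge9\eps^{-1}\log(1/\eps)$ and that \eqref{eq:N} holds. Then $2eq^\circ/c_m\le e/\log m\le u$, where $u=\eps/\{3\log(1/\eps)\}$. Since $1+\log(1/u)\le3\log(1/\eps)$, \eqref{eq:wei} gives $\FDR(\RBY)\le\eps$. Theorem~\ref{thm:main} therefore applies with $R^0=\RBY$.

For large $K$, the first construction applies if the first term attains the minimum in \eqref{eq:N-fallback} or if $\log m<9\eps^{-1}\log(1/\eps)$. The second applies in the remaining case.
\end{proof}

The right side of \eqref{eq:N-fallback} is at most a universal multiple of \eqref{eq:old-rate}. For fixed $q$ and $\beta$, it is again $O\{\Lambda^2\log(2+\Lambda)\}$.

We turn to lower bounds. The first uses the inflation of BH for two negatively correlated nulls, as in \citet[Example~4.5]{oh2026}.

\begin{theorem}[Minimax sample size at high confidence]\label{thm:lower1}
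There is $\kappa\in(0,1/6]$, depending only on $q$, such that for all $m\ge2$, $0<\gamma\le\kappa$ and $\beta\le(\kappa\gamma)^4$,
\[
\frac1{24}\,\gamma^{-2}\log\frac1\beta\le N^\dagger(m,\gamma,\beta)\le\left\lceil1512\,\gamma^{-2}\log\frac1\beta\right\rceil.
\]
The lower bound holds already for equal weights.
\end{theorem}

\begin{proof}
In the stated range, $\eps=\beta q/20$ satisfies $3/(\eps\gamma)\le60\beta^{-9/4}\le\beta^{-3}$. The upper bound follows from Corollary~\ref{cor:upper}.

For the lower bound, take equal weights and $\mu=0$. Split the coordinates into two blocks with proportions $\omega=\lfloor m/2\rfloor/m\in[1/3,1/2]$ and $1-\omega$. Let the correlation be one within blocks and $\rho$ between them, so that $s(\Gamma)=\rho$. Write $F_\rho$ for the joint distribution function of the two distinct $p$-values. BH makes a rejection exactly when the first is at most $\omega q$, the second is at most $(1-\omega)q$, or both are at most $q$. Hence
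\[
\Pr\nolimits_\rho(R^w\ne\varnothing)=q+F_\rho(q,q)-F_\rho(\omega q,q)-F_\rho\{q,(1-\omega)q\}.
\]
This equals $q$ at $\rho=0$. The derivative in $\rho$ of a bivariate normal distribution function is its density \citep{plackett1954}. With $\psi=\phi\circ\Phi^{-1}$, the derivative of the last display at zero is therefore
\[
\psi(q)\bigl[\psi(q)-\psi(\omega q)-\psi\{(1-\omega)q\}\bigr].
\]
It is negative because $\psi$ is strictly concave and $\psi(0+)=0$. The derivative is jointly continuous in $(\rho,\omega)$. By compactness, there is $\kappa=\kappa(q)\in(0,1/6]$ such that $\Pr_{-\gamma}(R^w\ne\varnothing)\ge q+\kappa\gamma$ for $0<\gamma\le\kappa$.

Let $R$ be valid and complete, and put $\mathcal E=\{R\not\supseteq R^w\}$. All hypotheses are true, so validity means $\Pr_{-\gamma}(R\ne\varnothing)\le q$. Thus $\Pr_{-\gamma}(\mathcal E)\ge\kappa\gamma$, whereas $\Pr_\gamma(\mathcal E)\le\beta$. The data amount to $N+1$ independent centered bivariate normal vectors. For one vector, the likelihood ratio of $-\gamma$ to $\gamma$ has second moment $\{(1-\gamma^2)/(1-9\gamma^2)\}^{1/2}$ under $\gamma$ \citep[Lemma~4.17]{oh2026}. This is at most $e^{6\gamma^2}$ for $\gamma\le1/6$. By Cauchy--Schwarz,
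\[
\beta^{1/2}\le(\kappa\gamma)^2\le\beta\,e^{6\gamma^2(N+1)}.
\]
Take logarithms and use $N+1\le2N$.
\end{proof}

The second lower bound shows that dimension and margin cannot both be removed. One true null receives almost all the weight. A few signals, slightly negatively correlated with it, are hidden among the other coordinates. They lie on the sparse-mixture detection boundary of \citet{ingster1997} and \citet{donoho2004}, and we use the truncated second-moment method from that literature. We must also show that a procedure cannot lower its FDP by adding signals to $R^w$.

\begin{theorem}[Lower bound near the sign boundary]\label{thm:lower2}
There are $\beta_0\in(0,q)$ and $c_0>0$, depending only on $q$, such that
\[
N^\dagger(m,\gamma,\beta)\ge c_0\min\{1/\gamma,\log m\}
\]
for all $m\ge2$, $\gamma\in[0,1]$ and $\beta\le\beta_0$.
\end{theorem}

\begin{proof}
Consider a sequence of triples $(m,\gamma,N)$ with $N/\Lambda\to0$. We construct weights and a law $Q$ with $s(\Gamma)=\gamma$ such that every sequence of valid procedures satisfies
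\begin{equation}\label{eq:goal}
\liminf Q(\mathcal E)\ge2\beta_0,\qquad\mathcal E=\{R\not\supseteq R^w\},
\end{equation}
where $\beta_0$ depends only on $q$. This excludes completeness along any such sequence and so proves the theorem.

\emph{The two laws.}
Let $n=\lfloor\exp\sqrt{N\Lambda}\rfloor$ and define $t$ by $n\Pb(t)=1$. Then $t^2\sim2\sqrt{N\Lambda}\to\infty$, eventually $n<m$, and
\[
N=o(t^2),\qquad\gamma=o(t^{-2}).
\]
Let $c$ be a large constant, to be chosen in terms of $q$. Label $n+1$ coordinates $0,\ldots,n$, and set $qv_0=q-c^{-4}$ and $qv_j=c^{-4}/n$ for $1\le j\le n$. The other coordinates are copies of coordinate $0$ with weight zero. Coordinate $0$ always has mean zero. We say that coordinate $j$ has loading $\rho$ if, in every score vector, its noise is $\rho$ times that of coordinate $0$ plus an independent $N(0,1-\rho^2)$ variable.

Under $Q$, coordinates $1,\ldots,n$ have mean zero and loading $\sqrt\gamma$, so $s(\Gamma)=\gamma$. Define $z^*$, $\pi$ and $B$ by
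\[
\Pb(z^*)=3q/2,\qquad n\pi\Pb(t/4)=ce^{cz^*},\qquad B(z)=ce^{-c(z-z^*)}.
\]
Then $\pi\to0$. Put $b=4c/t$, so that eventually $\gamma<b^2<1$. The law $Q'$ is obtained from $Q$ by \emph{marking} each of $1,\ldots,n$ independently with probability $\pi$. A marked coordinate receives loading $-b$ and an independent mean $\mu_j\sim N(3t/4,b^2-\gamma)$. Thus $Q'$ is a mixture of laws in the model, and every unmarked coordinate is a true null.

\emph{Likelihood ratios.}
The data of coordinate $0$ have the same law under $Q$ and $Q'$. Given these data, coordinates $1,\ldots,n$ are i.i.d.\ under either law. Let $X_j=(Z_j-\sqrt\gamma Z_0)/\sqrt{1-\gamma}$. Given $Z_0=z$, this variable is $N(0,1)$ if $j$ is unmarked and $N(\theta,1)$ if $j$ is marked, where
\[
\theta=\frac{3t/4-(b+\sqrt\gamma)z}{\sqrt{1-\gamma}}=\frac{3t}4-\frac{4cz}t+o(1/t).
\]
This expansion and the limits below are uniform for bounded $z$. The conditional likelihood ratio of a marked to an unmarked coordinate is $\ell_j=e^{\theta X_j-\theta^2/2}\,\ell_j^Y$, where $\ell_j^Y$ involves only reference scores. The two factors are conditionally independent under $Q$.

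Let $V\ge1$ be the conditional second moment of $\ell_j^Y$ under $Q$. It is independent of $Z_0$. Let $\Sigma_0$ and $\Sigma_1$ be the $2\times2$ correlation matrices with off-diagonal entries $\sqrt\gamma$ and $-b$. Gaussian integration gives
\[
\E V=\bigl(|\Sigma_1|^{-1}|\Sigma_0|^{1/2}|2\Sigma_1^{-1}-\Sigma_0^{-1}|^{-1/2}\bigr)^N.
\]
Each determinant is $1+O(b^2)$ and $Nb^2\to0$. Hence $\E V\to1$ and $\Pr(V>2)\to0$.

For fixed $y$ and $x=t+y/t$, we have
\begin{equation}\label{eq:limits}
n\pi\Pb(x-\theta)\to B(z)e^{-y/4},\qquad
n\pi^2\,\E_Q\bigl[e^{2\theta X_j-\theta^2}\one\{X_j\le x\}\mid Z_0=z\bigr]\to\tfrac18B(z)^2e^{y/2}.
\end{equation}
The first limit follows from Mills' ratio, since $x-\theta=t/4+\{4cz+y+o(1)\}/t$. The expectation in the second equals $e^{\theta^2}\Pb(2\theta-x)$. The identity $e^{\theta^2}\phi(2\theta-x)=\phi(x-\theta)^2/\phi(x)$ and Mills' ratio show that it is asymptotic to $\Pb(x-\theta)^2/\{8\Pb(x)\}$. Now use the first limit and $n\Pb(x)\to e^{-y}$.

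\emph{The FDP of a set containing coordinate $0$.}
Under $Q'$, the posterior probability that $j$ is marked is $\pi_j=\pi\ell_j/(1-\pi+\pi\ell_j)$. Eventually $\pi_j\le\min\{1,2\pi\ell_j\}$. Put $\Pi=\sum_{j=1}^n\pi_j^2$. Given $Z_0$, the mean of $\pi_j^2$ is $\pi$ times the mean of $\pi_j$ for a marked coordinate. Split the latter mean according to whether $X_j>t$, and apply \eqref{eq:limits} with $y=0$. This gives
\begin{equation}\label{eq:posterior}
\limsup\E_{Q'}(\Pi\mid Z_0=z)\le B(z)+\tfrac14B(z)^2.
\end{equation}
If $0\in R$, the posterior mean of $\FDP(R)$ is at least $1/|R|$. By Cauchy--Schwarz it is also at least $1-\sqrt{\Pi/|R|}$. Considering whether $|R|\le2+4\Pi$ shows that it is at least
\[
f(\Pi):=\max\bigl\{1-\sqrt\Pi,\ (2+4\Pi)^{-1}\bigr\}\in(0,1].
\]
Validity therefore implies
\begin{equation}\label{eq:validity}
q\ge\E_{Q'}\FDP(R)\ge\E_{Q'}\bigl[f(\Pi)\one\{0\in R^w\}\bigr]-Q'(\mathcal E).
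\end{equation}

\emph{Inflation under $Q'$.}
Let $d_q=\Pb^{-1}(q)-z^*>0$. Take $c\ge2$ so large that $c^{-4}\le q/4$, $1/c<d_q$ and $ce^{-cd_q}\le1$. We bound the last expectation in \eqref{eq:validity} on two disjoint ranges of $Z_0$, using Fatou's lemma on each.

If $\Pb(Z_0)\le q-c^{-4}$, then $0\in R^w$ and $B(Z_0)\le ce^{-cd_q}\le1$. By \eqref{eq:posterior} and Jensen's inequality, the lower limit of the contribution of this range is at least $q-c^{-4}-\sqrt{2c}\,e^{-cd_q/2}$.

If $z^*\le Z_0\le z^*+1/c$, then $P_0\le2qv_0$ and $c/e\le B(Z_0)\le c$. Take $y=4\log c$. Eventually, any $j$ with $X_j>t+y/t$ has $P_j\le\{c^{-4}+o(1)\}/n\le2qv_j$. The set $\{0,j\}$ is then self-consistent, so $0\in R^w$. By \eqref{eq:limits}, the number of marked $j$ with this property is conditionally binomial with limiting mean $B(Z_0)/c\ge1/e$. It is positive with limiting probability at least $1-e^{-1/e}>0.3$. By \eqref{eq:posterior} and Markov's inequality, the conditional probability of $\Pi>10c^2$ has upper limit at most $0.1$. This range has probability at least $c^{-1}\min_{[z^*,z^*+1]}\phi$. The lower limit of its contribution is thus at least
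\[
\frac{0.2}{2+40c^2}\cdot\frac1c\min_{[z^*,z^*+1]}\phi\ \ge\ k_qc^{-3},
\]
where $k_q>0$ depends only on $q$.

Fix $c$ so large that $5\zeta:=k_qc^{-3}-c^{-4}-\sqrt{2c}\,e^{-cd_q/2}>0$. Then \eqref{eq:validity} gives $\liminf Q'(\mathcal E)\ge5\zeta$.

\emph{Change of measure.}
Choose $z_1>0$ with $2\Pb(z_1)\le\zeta$, and put $B_1=B(-z_1)$. Choose $y$ with $B_1e^{-y/4}\le\zeta$, and let $x=t+y/t$. Let $\mathcal A$ be the event that $|Z_0|\le z_1$, $V\le2$, and no marked $j$ has $X_j>x$. By \eqref{eq:limits}, $\limsup Q'(\mathcal A^c)\le2\zeta$. Moreover, $Q'(\mathcal E\cap\mathcal A)=\E_Q(\one_{\mathcal E}\mathcal L)$, where
\[
\mathcal L=\one\{|Z_0|\le z_1,\ V\le2\}\prod_{j=1}^n\bigl(1-\pi+\pi\ell_j\one\{X_j\le x\}\bigr).
\]
Under $Q$ and given the data of coordinate $0$, each factor has second moment at most
\[
1+\pi^2V\,\E_Q\bigl[e^{2\theta X_j-\theta^2}\one\{X_j\le x\}\mid Z_0\bigr].
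\]
Hence \eqref{eq:limits} gives $\limsup\E_Q\mathcal L^2\le K_q:=\exp(B_1^2e^{y/2}/4)$. By Cauchy--Schwarz, $\liminf Q(\mathcal E)\ge9\zeta^2/K_q$. This proves \eqref{eq:goal} with $\beta_0=\min\{q/2,\zeta^2/K_q\}$.
\end{proof}

\section{Discussion}

Recovering the discoveries of weighted BH under FDR control takes less information than certifying every correlation sign. For fixed $q$ and $\beta\le\beta_0$, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower2} give
\[
\Lambda\lesssim N^\dagger(m,\gamma,\beta)\lesssim\Lambda^2\log(2+\Lambda),\qquad\Lambda=\min\{1/\gamma,\log m\}.
\]
Dimension and margin enter through a minimum, whereas they enter the cost of sign certification through a product. We have not closed the gap between these two bounds. The exact order is established only in the range of Theorem~\ref{thm:lower1}. Theorem~\ref{thm:lower2} uses very unequal weights, and we do not know whether equal weights allow a sample size free of both $m$ and $\gamma$.

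The results concern orders of magnitude. The constants are not optimized, and $M$ is large enough that Oh's certificate remains preferable at moderate $m$ with a clear positive margin. Our procedure is also randomized, and the coin $C_0$ sends it to the fallback with probability $\beta/2$ even when the data are favorable.

Oh allows a prespecified set of pairs to be known nonnegative and requires a margin only on the others. Our bound at $\gamma=0$ covers every such class, but the dimension-free bound assumes a margin on all pairs. Extending it to general pair sets, and to unknown marginal variances, remains open.

\end{document}
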